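# A Generic Baseline Covariate Replaces Counterfactual Pairs in Nonlinear Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmically many interventions identify a nonlinear causal representation when the exogenous noises are independent and each unit is observed both with and without intervention. We replace both requirements by one pre-treatment label. Each unit enters a single randomized experiment and carries a covariate with $K\ge2$ values, which is associated with its noise but does not enter the structural equations. The noises may be dependent. We consider smooth acyclic models with $d\ge2$ scalar variables, invertible noise, an invertible decoder, positive densities and perfect stochastic interventions. The learner knows how many variables each experiment targets, but not which. We prove that the least number of experiments that identifies every such model for a generic covariate is exactly
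$$\max\{\operatorname{sp}(d),\ \lceil d/(K-1)\rceil\},$$
where $\operatorname{sp}(d)\sim\log_2 d$ is the least $m$ with $\binom{m}{\lfloor m/2\rfloor}\ge d$. The variables, targets, mechanisms and entire directed graph are recovered up to relabeling and scalar reparametrization, without faithfulness. In particular, a label with about $d/\log_2 d$ values makes logarithmically many unpaired experiments sufficient under hidden confounding. All results concern population laws.

## 1 Introduction

Causal representation learning asks which experiments reveal the variables behind nonlinear observations. For unrestricted decoders and mechanisms, results on unpaired data typically assume independent noises and use at least linearly many interventions (von Kügelgen et al., 2023; Varıcı et al., 2025). Logarithmic designs are available for linear models (Lee et al., 2026). Building on Brehmer et al. (2022), Cao et al. (2026) recently obtained the optimal count $\lceil\log_2(d+1)\rceil$ for nonlinear models. Their data are counterfactual pairs: two complete observations of one unit that share every untargeted noise exactly. Their noises are also independent. An ordinary randomized experiment guarantees neither property. It records one outcome per unit, together with baseline labels such as donor, site or cell line. We determine how much baseline information is needed to do without pairs and independence.

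There are two obstacles. First, a coarse label provides only a few functions of the observation in each experiment. These generally have far too little rank to reveal which coordinates the experiment left untouched. Second, under confounding, dependence may come from either the noises or the edges, so independence cannot select the correct coordinates.

The *posterior invariant* resolves the first obstacle. In each experiment, the probability of a label given the outcome depends only on the untargeted noises. Thus $m$ experiments supply $(K-1)m$ functions, each of a subset of the noise coordinates. We prove a rigidity theorem for such families. Under an expansion condition on the design, generic functions determine the coordinates as soon as there are more functions than coordinates. When the two numbers are equal, the outcome density supplies the missing constraint.

The *ratio invariant* resolves the second obstacle. In the recovered coordinates, conditioning on the untargeted noises removes the noise law altogether. What remains is the product of nodewise factors that Cao et al. obtain from pairs. We show that the environments in which two coordinates interact in this product identify the sinks. No faithfulness assumption is needed.

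These invariants give an exact exchange rate between baseline information and interventions. For $d=1000$, a binary label requires 1000 experiments. A label with 78 values requires 13, and no richer label lowers that number.

The contributions, for the model class of Section 2, are as follows:

1. *Identification without pairs.* For expanding designs with known target counts, a generic finite covariate identifies the noise coordinates and hidden targets, even when the noises are dependent.
2. *Interaction-signature peeling.* A sink test based on mixed derivatives recovers the causal variables and graph without faithfulness.
3. *Exact complexity.* For all $d\ge2$ and $K\ge2$, the minimax number of experiments for a generic covariate is $\max\{\operatorname{sp}(d),\lceil d/(K-1)\rceil\}$.

## 2 Problem formulation

### 2.1 Latent structural model

Smooth means $C^\infty$. Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]$, with $d\ge2$, and let
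$$Z_i=f_i(Z_{\mathrm{pa}(i)},U_i),\qquad i\in[d].\tag{1}$$
Each $f_i$ is smooth, varies with each listed parent, and is an increasing diffeomorphism of $\mathbb R$ in its last argument. Other fixed open intervals reduce to $\mathbb R$ by reparametrization. The solution map $F:\mathbb R^d\to\mathbb R^d$ is a triangular diffeomorphism. The observation is $X=g(Z)$, for an unknown diffeomorphism $g$ from $\mathbb R^d$ onto a manifold $\mathcal X$. Following Cao et al. (2026), we call $q=F^{-1}\circ g^{-1}$ the *residual chart*.

Each unit has a baseline label $W\in\{0,\dots,k\}$, where $k=K-1\ge1$. The *population* is the joint density $p(u,w)$ of $(U,W)$. We assume that $(U_T,W)$ has a smooth positive density $p_T(u_T,w)$ for every $T\subseteq[d]$, and write $p_T(u_T)=\sum_wp_T(u_T,w)$. No independence is assumed, either marginally or given $W$. The label may be a cause of $U$ or a noisy measurement of it, but it does not enter $f_i$ or $g$.

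### 2.2 Labeled unpaired interventions

Environment $e\in[m]$ has a hidden target set $S_e$, with complement $T_e=[d]\setminus S_e$. It draws a fresh unit from the population and replaces equation (1), for each $i\in S_e$, by a draw from a smooth positive density $\nu_i^e$. These draws are independent of each other and of $(U,W)$. Their laws are unknown and may vary with $i$ and $e$. The observed laws are
$$\mathcal T=\big(\mathcal L(X^{(e)},W)\big)_{e=1}^m .$$
A control arm, if present, counts as an environment with $S_e=\varnothing$.

The *signature* of node $i$ is $\sigma_i=\{e:i\in S_e\}$. For $J\subseteq[d]$, let $\Gamma(J)=\{e:T_e\cap J\neq\varnothing\}$. Two sets are *incomparable* if neither contains the other.

**Definition 2.1 (Expanding design).** The design $(S_e)$ is *$K$-expanding* if:

- (D1) its signatures are pairwise incomparable, and so are its target sets;
- (D2) $k|\Gamma(J)|>|J|$ for every nonempty proper subset $J$ of $[d]$;
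- (D3) either $km>d$, or $km=d$ and all target sets have equal size.

For example, one single-node intervention per node is $2$-expanding when $d\ge3$. Appendix F constructs logarithmic designs.

### 2.3 Generic baselines

A label independent of $U$ is useless, so some relevance condition is necessary. We perturb only the conditional law of $W$ given $U$.

Call a sequence $h_1,h_2,\dots\in C_c^\infty(\mathbb R^d)$ *admissible* for $p$ if:

- no nonzero distribution (continuous linear functional on $C_c^\infty$) vanishes on all $h_n$;
- $\sum_n|h_n|\le\min_wp(\cdot,w)/(2K)$, and $\sum_n\|h_n\|<\infty$ in every Schwartz seminorm.

Any sequence with the first property becomes admissible, and arbitrarily small, after rescaling. Let $\theta_{wn}$ be independent and uniform on $[-1,1]$. Set
$$p^\theta(u,w)=p(u,w)+\sum_n\theta_{wn}h_n(u),\qquad w\in[k],\tag{2}$$
and choose $p^\theta(\cdot,0)$ so that the law of $U$ is unchanged. This is again a population.

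**Definition 2.2 (Generic baseline).** A statement holds *for a generic baseline* if, for every population $p$ and every admissible sequence, it holds under $p^\theta$ for almost every $\theta$.

The graph, mechanisms, decoder, replacement laws and noise law are fixed and arbitrary in this definition.

### 2.4 Identification target

Let $\mathcal M$ and $\mathcal M'$ be models on $\mathcal X$ with the same environment and baseline labels. They are *aligned* if there are a permutation $\pi$ and scalar diffeomorphisms $L_i$ with $q'_{\pi(i)}=L_i\circ q_i$ and $S'_e=\pi(S_e)$.

They are *causally equivalent* if, in addition, $Z'_{\pi(i)}=M_i(Z_i)$ as functions on $\mathcal X$ for scalar diffeomorphisms $M_i$, and $\pi$ maps $\mathcal G$ onto $\mathcal G'$. Equivalent models have the same mechanisms up to these reparametrizations. They therefore give the same unit-level counterfactual for every observation and every matched intervention.

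## 3 Interaction-signature peeling

### 3.1 Posterior-invariant chart

Let $V=q(X^{(e)})$. By Lemma B.1, the density of $(V,W)$ is
$$p_{T_e}(u_{T_e},w)\,r_e(u),\qquad r_e=\prod_{i\in S_e}\rho_i^e,\qquad \rho_i^e=\nu_i^e(F_i)\,\partial_{u_i}F_i.\tag{3}$$
The factor $r_e$ cancels from the observable posterior. In the coordinates $u=q(x)$,
$$\eta_{e,w}(x):=\mathbb P(W=w\mid X^{(e)}=x)=\frac{p_{T_e}(u_{T_e},w)}{p_{T_e}(u_{T_e})}.$$
Consequently,
$$\mathrm d\eta_{e,w}\in\mathcal D_e:=\operatorname{span}\{\mathrm du_j:j\in T_e\}.\tag{4}$$
A competing model with chart $y=q'(x)$ must satisfy (4) with $\mathcal D'_e=\operatorname{span}\{\mathrm dy_j:j\in T'_e\}$.

Our aim is to show $\mathcal D_e=\mathcal D_e'$. This is immediate if the posterior differentials span $\mathcal D_e$ and the dimensions agree. In the optimal logarithmic design, however, there are only about $d/\log_2d$ differentials in a space of dimension about $d/2$.

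### 3.2 Interaction signatures

Once the chart and targets are known, so is $r_e$: it is the conditional density of $V_{S_e}$ given $V_{T_e}$. For an ancestor-closed set $R$, put $r_e^R=\prod_{i\in S_e\cap R}\rho_i^e$, a function of $u_R$.

**Definition 3.1 (Interaction signature).** For distinct $j,\ell\in R$, let
$$I^R_{j\ell}=\{e:\partial_{u_j}\partial_{u_\ell}\log r_e^R\not\equiv0\}.$$
Node $j$ *passes* on $R$ if $I^R_{j\ell}\in\{\varnothing,\sigma_j\}$ for every $\ell\in R\setminus\{j\}$.

### 3.3 A three-node worked example

Take $a,b\ne0$ and
$$Z_1=U_1,\qquad Z_2=aZ_1+U_2,\qquad Z_3=bZ_2-abZ_1+U_3 .$$
Cao et al. (2026) use these equations to exhibit a failure of their terminal-response faithfulness. Let $W$ be binary and $U\mid W=w\sim\mathsf N(w\mathbf 1,C)$, with any positive definite $C$. Environment $e$ replaces every node except $e$ by a standard normal draw.

The posterior $\eta_{e,1}$ is strictly monotone in $u_e$, so the three posteriors give the chart. Since $F=(u_1,\,au_1+u_2,\,bu_2+u_3)$ and $\log r_e=\text{const}-\frac12\sum_{i\ne e}F_i^2$,
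$$I_{12}=\sigma_2,\qquad I_{23}=\sigma_3,\qquad I_{13}=\varnothing .$$
Only node 3 passes. After its removal, only node 2 passes.

### 3.4 Peeling and graph recovery

We insert the new test into the peeling scheme of Cao et al. (2026).

**Algorithm 1 (Interaction-signature peeling).** The input is the chart, the targets and the functions $r_e$. Start from $R=[d]$.

1. Choose a passing node $j\in R$ and compute $r_e^{R\setminus\{j\}}=\int r_e^R\,\mathrm du_j$ for every $e$.
2. Choose $e\in\sigma_j$ and set $Y_j=\int_{-\infty}^{u_j}r_e^R/r_e^{R\setminus\{j\}}$, integrating along coordinate $j$.
3. Delete $j$ and repeat until $R$ is empty.
4. With $H=Y^{-1}$, return $Y$ and the edges $j\to i$ for which $j\ne i$ and $\partial_jH_i\not\equiv0$.

## 4 Identification results

### 4.1 Residual coordinates and target signatures

Call a model *rigid* if:

- (R1) on a dense set, $\partial_{u_j}\eta_{e,1}\ne0$ for all $e$ and all $j\in T_e$;
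- (R2) for every model with the same observed laws, at every point, each $\mathcal D_e$ lies in some $\mathcal D'_f$.

**Theorem 4.1 (Residual identification from a baseline).** *Let $\mathcal M$ have a $K$-expanding design.*

*(a) For a generic baseline, $\mathcal M$ is aligned with every model $\mathcal M'$ that has the same observed laws and satisfies $|S'_e|\ge|S_e|$ for all $e$.*

*(b) If $km>d$, then $\mathcal M$ is rigid for a generic baseline. Two rigid models with $K$-expanding designs and the same observed laws are aligned, whatever their target counts.*

In (a), the competitor need not be generic and its design need not be expanding.

The proof first uses Sard's theorem to show that any rival chart must be able to follow every infinitesimal perturbation of the true posteriors. We then choose a perturbation that varies in a direction the rival cannot express, and construct a differential operator that detects it (Appendix C).

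### 4.2 Sink characterization

**Theorem 4.2 (Sinks from interaction signatures).** *Suppose the signatures are distinct and nonempty, and let $R$ be ancestor closed. A node passes on $R$ if and only if it is a sink of $\mathcal G[R]$.*

Nested signatures are allowed here. For smooth models, the test therefore also makes terminal-response faithfulness unnecessary in the paired theorem of Cao et al. (2026). The proof is in Appendix D.

### 4.3 Full causal identification

**Theorem 4.3 (Full identification from unpaired laws).** *Let $\mathcal M$ have a $K$-expanding design. For a generic baseline, every model with the same observed laws and at least as many targets in each environment is causally equivalent to $\mathcal M$. Any two rigid models with $K$-expanding designs and the same observed laws are also causally equivalent.*

Appendix E gives the proof. As a special case, for $d\ge3$, one single-node intervention per node and a generic binary label suffice. No observational sample is required.

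### 4.4 Optimal intervention complexity

Let $m^\star(d,K)$ be the least size of a design with the following property. For every graph, mechanisms, decoder and replacement laws, and for a generic baseline, the observed laws and the counts $|S_e|$ determine the model up to causal equivalence. Define
$$\operatorname{sp}(d)=\min\Big\{m:\tbinom m{\lfloor m/2\rfloor}\ge d\Big\}=\log_2d+\tfrac12\log_2\log_2d+O(1).$$

**Theorem 4.4 (Optimal number of environments).** *For all $d\ge2$ and $K\ge2$,*
$$m^\star(d,K)=\max\Big\{\operatorname{sp}(d),\Big\lceil\frac d{K-1}\Big\rceil\Big\}.\tag{5}$$
*The lower bound holds even if the whole design is known. Moreover, if $mK<d$, no model is identifiable.*

The first term is needed to distinguish edges from confounding. The second is needed to exclude volume-preserving deformations of the decoder (Appendix F). The count $\operatorname{sp}(d)$ is attained exactly when $K\ge1+d/\operatorname{sp}(d)$. This amounts to $\log_2d-\log_2\log_2d+O(1)$ bits of baseline information per unit.

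### 4.5 An explicit regime

With more label values, a rank condition can replace genericity.

**Proposition 4.5 (Spanning posteriors).** *Suppose that, whenever $S_e\ne\varnothing$, the forms $\mathrm d\eta_{e,w}$ span $\mathcal D_e$ on a dense set. A model with the same observed laws and target counts is causally equivalent to $\mathcal M$ in either case:*

*(a) the signatures of $\mathcal M$ are pairwise incomparable;*

*(b) they are distinct and nonempty, there is a control arm, and both models have marginally independent noises.*

*The spanning condition holds for a generic baseline if $k\ge|T_e|$ in every non-control environment.*

For instance, if $U\mid W=w\sim\mathsf N(b_w,C)$, the condition says that the vectors $(b_w-b_0)_{T_e}$ span $\mathbb R^{T_e}$. By (b), independent noises and a generic label with $K\ge d$ allow $\lceil\log_2(d+1)\rceil$ interventions plus a control. This is the count of Cao et al. (2026), obtained without pairs.

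## 5 Discussion and conclusion

In the smooth invertible model studied here, logarithmic intervention complexity requires neither counterfactual pairs nor independent noises. A generic label with about $d/\log_2d$ values is enough, and (5) gives the exact cost of a coarser label. The number $mK$ of experiment–label cells must still be at least $d$. The saving is in distinct interventions, because one experiment on a pooled population supplies $K$ cells.

We retain scalar invertible noise, an invertible decoder and perfect interventions, and the label must not modify the structural equations. Outside the spanning regime, the chart argument proves uniqueness and does not provide an efficient procedure. We make no finite-sample claim.

# Appendix

## A Related work

**Paired changes.** Brehmer et al. (2022) identify latent models from single-node counterfactual pairs, and Li et al. (2025) recover abstractions from general target sets. Cao et al. (2026) is the closest work. We take from it the signature formulation, the product form of $r_e$, the peeling scheme and the inverse-map edge test. The triangular argument for Proposition 4.5(b) is also theirs.

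**Unpaired identification.** The general-dimension results of von Kügelgen et al. (2023) and Varıcı et al. (2025) for nonlinear decoders use two interventions per node and independent noises. They need no covariate. Lee et al. (2026) use logarithmically many environments with linear mixing and mechanisms. Lippe et al. (2022) obtain logarithmic designs for temporal data with known targets. Li et al. (2024) allow confounding and give graphical criteria for disentanglement, given the latent diagram.

**Auxiliary variables.** Nonlinear ICA uses labels that make the sources conditionally independent (Hyvärinen et al., 2019; Khemakhem et al., 2020). Our label need not do so. Lachapelle et al. (2023) identify representations from sparse linear predictors, whereas our posteriors are unrestricted nonlinear functions. Nasr-Esfahany et al. (2023) study counterfactuals in invertible-noise models with observed causal variables.

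**Tools.** Antichain designs are classical in causal discovery with observed variables (Hyttinen et al., 2013). Measure-preserving counterexamples go back to Hyvärinen and Pajunen (1999), and Rolland et al. (2022) find sinks from second derivatives of log densities. Our lifting argument resembles Terracini's tangent-space method. The elimination in Lemma C.1 follows the pattern of proofs of the Darmois–Skitovich theorem.

## B Density factorization and generic posteriors

**Lemma B.1 (Factorization).** *Equation (3) holds. Each $\rho_i^e$ is positive and depends only on the residuals of $i$ and its ancestors. If $G_i^e$ is the CDF of $\nu_i^e$, then*
$$\int_{-\infty}^{u_i}\rho_i^e(u_{-i},t)\,\mathrm dt=G_i^e(F_i(u)),\qquad\int_{\mathbb R}\rho_i^e(u_{-i},t)\,\mathrm dt=1.\tag{6}$$

*Proof.* For $i\in T_e$, injectivity of $f_i$ in its noise gives $V_i=U_i$. For $i\in S_e$, the value $F_i(V)$ is the replacement draw. Hence $(V_{T_e},F_{S_e}(V),W)$ has density $p_{T_e}(u_{T_e},w)\prod_{i\in S_e}\nu_i^e(z_i)$.

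The map $u\mapsto(u_{T_e},F_{S_e}(u))$ is inverted one coordinate at a time in topological order. It is a triangular diffeomorphism with Jacobian $\prod_{i\in S_e}\partial_{u_i}F_i$. Changing variables gives (3). The substitution $z=F_i(u_{-i},t)$ gives (6). □

**Lemma B.2 (Local freedom of marginals).** *Let $T_1,\dots,T_m$ be distinct, let $b_e(u_{T_e})$ be smooth, and let $L>0$. There is $h\in C_c^\infty(\mathbb R^d)$ whose $T_e$-marginal equals $b_e$ on $[-L,L]^{T_e}$ for every $e$.*

*Proof.* Order the sets by nonincreasing size. Choose $\kappa\in C_c^\infty(\mathbb R)$ with integral one and vanishing on $[-L,L]$. Start with $h=0$. At step $e$, add
$$b(u_{T_e})\prod_{i\notin T_e}\kappa(u_i),$$
where $b$ is smooth, compactly supported, and equal on the box to $b_e$ minus the current marginal. This corrects marginal $e$. Each earlier set contains some $i\notin T_e$, so its marginal is unchanged on the box. □

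Let $\mathcal P_s(T)$ denote the polynomials of degree at most $s$ in the variables indexed by $T$. A finite random family of smooth functions $\phi_a(u_{T_a})$ is *diffuse* if, at every point of $\mathbb Q^d$ and for every $s$, its Taylor polynomials have an absolutely continuous joint law on
$$\mathcal J_s=\prod_a\mathcal P_s(T_a).$$

**Lemma B.3 (Diffuse posteriors).** *If the target sets are distinct, the family $(\eta_{e,w})_{e\in[m],w\in[k]}$ under (2) is diffuse.*

*Proof.* Fix a point and an order. By Lemma B.2, the linear map from $h$ to the Taylor polynomials of its $m$ marginals is onto. Its coordinates are distributions. The images of the $h_n$ therefore span its range, since otherwise a nonzero distribution would vanish on every $h_n$. Finitely many of these images already span.

Condition on the coefficients of all other $h_n$. The Taylor polynomials of $p^\theta_{T_e}(\cdot,w)$, for $w\in[k]$, are then a surjective affine image of a uniform vector. Their law is absolutely continuous. Division by the nonrandom positive function $p_{T_e}(u_{T_e})$ acts invertibly and linearly on Taylor polynomials. □

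## C Residual and signature identification

For coordinates $y$ and $B\subseteq[d]$, write $\langle\mathrm dy_B\rangle=\operatorname{span}\{\mathrm dy_j:j\in B\}$.

**Lemma C.1 (Elimination).** *Let $y$ be coordinates on a nonempty open set $O$. Let $(c_1,B_1),\dots,(c_n,B_n)$, with $n\ge1$, be pairs of a smooth function and a subset of $[d]$. Suppose $\lambda$ is smooth and $\mathrm d\lambda\notin\langle\mathrm dy_{B_t}\rangle$ on $O$ for every $t$. Then there are a nonempty open $O'\subseteq O$ and $N\ge1$ such that no $x\in O'$ admits a relation*
$$(\lambda-\lambda(x))^N\,b=\sum_tc_t\,h_t(y_{B_t})+O\big(|y-y(x)|^{N+1}\big)\tag{7}$$
*with $b$ and the $h_t$ smooth and $b(x)\ne0$.*

*Proof.* Shrink $O$ so that each listed set $B$ has an index $i(B)\notin B$ with $\partial_{y_{i(B)}}\lambda$ nowhere zero. Regard a pair $(c,B)$ as a *term*, standing for all functions $c\,h(y_B)$.

Pick a term $(c,B)$. If $c\equiv0$, discard it. Otherwise shrink $O$ so that $c$ never vanishes, and apply the operator
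$$D(\cdot)=\partial_{y_{i(B)}}(\,\cdot\,/c).$$
It annihilates $(c,B)$ and sends any other term $(\tilde c,B)$ to the single term $(D\tilde c,B)$. It sends a term $(\tilde c,\tilde B)$ with $\tilde B\ne B$ into the sum of $(D\tilde c,\tilde B)$ and $(\tilde c/c,\tilde B)$.

Thus finitely many steps remove all terms with set $B$, and no new set appears. Treating the sets in turn gives an operator $D_N\cdots D_1$ on a nonempty open $O'$ that annihilates every sum in (7). If no operator was used, take a single $\partial_{y_{i(B)}}$, so that $N\ge1$.

Apply this operator to (7) and evaluate at $x$. The right side gives zero. The left side gives $N!\,b(x)$ times a product of $N$ nonzero factors of the form $\partial_{y_{i(B)}}\lambda(x)/c(x)$. This is a contradiction. □

Given functions $\phi_a(u_{T_a})$, a *rival chart* consists of smooth coordinates $y$ on an open set $O\subseteq\mathbb R^d$ and sets $T'_a$ such that $\mathrm d\phi_a\in\langle\mathrm dy_{T'_a}\rangle$ on $O$.

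**Lemma C.2 (Generic covering).** *Let $(\phi_a)_{a\in\mathcal A}$ be diffuse, and let $\mu$ be a nonrandom smooth positive density. Almost surely, the following hold simultaneously for all rival charts.*

*(a) Suppose every nonempty $J\subseteq[d]$ meets $T_a$ for more than $|J|$ indices $a$. Then, at each point of $O$, each $\langle\mathrm du_{T_a}\rangle$ lies in some $\langle\mathrm dy_{T'_b}\rangle$.*

*(b) Suppose $|\mathcal A|=d$ and every $J$ meets $T_a$ for at least $|J|$ indices $a$. Suppose also that the log density of $\mu$ in the chart $y$ is a function of $y_B$ plus a function of $y_C$, for some $B,C\subseteq[d]$. Then, at each point of $O$, each $\langle\mathrm du_{T_a}\rangle$ lies in some $\langle\mathrm dy_{T'_b}\rangle$, in $\langle\mathrm dy_B\rangle$, or in $\langle\mathrm dy_C\rangle$.*

*Proof.* **The exceptional event.** Fix $u^\circ\in\mathbb Q^d$, an order $s\ge1$, and sets $(T'_a),B,C$. Translate $u^\circ$ to the origin. Let $\mathcal H_s$ be the set of polynomial maps $\Psi:\mathbb R^d\to\mathbb R^d$ of degree at most $s$ with $\Psi(0)=0$ and $\det\mathrm D\Psi(0)\neq0$.

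Let $\mathcal Z\subseteq\mathcal J_s\times\mathcal H_s$ consist of the pairs $(P,\Psi)$ such that
$$\text{the order-}s\text{ Taylor polynomial of }P_a\circ\Psi\text{ lies in }\mathcal P_s(T'_a)\text{ for all }a.\tag{8}$$
For (b), also require that
$$\text{the order-}(s-1)\text{ Taylor polynomial of }\log\big(\mu(\Psi)\,|\det\mathrm D\Psi|\big)\text{ lies in }\mathcal P_{s-1}(B)+\mathcal P_{s-1}(C).\tag{9}$$
The constant term in (9) is unconstrained, and the other terms are rational in the coefficients of $\Psi$. Hence $\mathcal Z$ is semialgebraic.

Every semialgebraic set is a finite disjoint union of smooth submanifolds (Bochnak et al., 1998, Section 2.9). By Sard's theorem, almost every $P\in\mathcal J_s$ is a regular value of the projection from each of these submanifolds. A regular value $P$ has the following *lifting property*: for every $(P,\Psi)\in\mathcal Z$ and every $\dot P\in\mathcal J_s$, there is a smooth curve $(P^t,\Psi^t)$ in $\mathcal Z$ through $(P,\Psi)$ whose first component has velocity $\dot P$ at $t=0$.

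There are countably many choices of $u^\circ$, $s$ and the sets. By diffuseness, the Taylor polynomials of $\phi$ almost surely have the lifting property for all of them.

We also need a rank condition. In (a), Hall's marriage theorem matches all $d$ coordinates to distinct indices, even after any one index $a_0$ is deleted. The corresponding Jacobian minor is a nonzero polynomial in the first-order Taylor coefficients. In (b), the same is true of the full Jacobian determinant. Almost surely these minors are nonzero on $\mathbb Q^d$, and hence on an open dense set. Fix a realization with all these properties.

**A direction the rival cannot express.** Suppose the conclusion fails for an index $a_0$ at some point. Noncontainment is an open condition, so we may move to a point where the relevant minor is nonzero. We shrink $O$ around that point as needed.

In (a), there are then smooth functions $c_a$ with
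$$\sum_ac_a\,\mathrm d\phi_a=0,\qquad c_{a_0}=1.\tag{10}$$
In (b), let $(E_a)$ be the frame of vector fields dual to $(\mathrm d\phi_a)$.

A real vector space is not a finite union of proper subspaces. We can therefore choose a linear function $\lambda$ of $u_{T_{a_0}}$ whose differential lies in none of the subspaces listed in the conclusion. In (b), we can also require $E_{a_0}\lambda\ne0$. This excludes one more proper subspace, because $\mathrm d\phi_{a_0}(E_{a_0})=1$. After shrinking, these conditions hold throughout $O$.

Apply Lemma C.1. In (a), use the terms $(c_a,T'_a)$. In (b), use
$$(\operatorname{div}_\mu E_a,T'_a),\qquad(E_ay_j,T'_a)\ \ (j\in[d]),\qquad(1,B),\qquad(1,C),$$
where $\operatorname{div}_\mu$ is divergence with respect to the volume form $\mu\,\mathrm du$. We obtain $O'$ and $N$. Choose a rational $u^\circ\in O'$ and center $u$, $y$ and $\lambda$ there. Set $s=N$ in (a) and $s=N+1$ in (b).

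**Lifting a perturbation.** Write $u=\psi(y)$. The Taylor polynomials $(P,\Psi)$ of $(\phi,\psi)$ lie in $\mathcal Z$. Lift the velocity $\dot P_a=\mathbf 1\{a=a_0\}\lambda^s$ to a curve $(P^t,\Psi^t)$, and put
$$\phi^t=\phi+P^t-P,\qquad\psi^t=\psi+\Psi^t-\Psi .$$
These maps have Taylor polynomials $(P^t,\Psi^t)$. They therefore satisfy (8), and also (9) in case (b).

Let $\xi$ be the vector field whose components in the chart $u$ are $\partial_t\psi^t|_{t=0}$. Differentiating (8) at $t=0$ gives polynomials $Q_a$ with
$$\xi\phi_a=Q_a(y_{T'_a})-\mathbf 1\{a=a_0\}\lambda^s+O(|y|^{s+1}).\tag{11}$$

**Case (a).** Multiply (11) by $c_a$ and sum. By (10),
$$\lambda^N=\sum_ac_aQ_a(y_{T'_a})+O(|y|^{N+1}),$$
which contradicts Lemma C.1.

**Case (b).** The derivative of $\log(\mu(\psi^t)|\det\mathrm D\psi^t|)$ at $t=0$ is $\operatorname{div}_\mu\xi$. Differentiating (9) therefore gives
$$\operatorname{div}_\mu\xi=h(y_B)+\tilde h(y_C)+O(|y|^{N+1}).$$
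Substitute (11) into $\xi=\sum_a(\xi\phi_a)E_a$ and take divergences. This yields
$$\lambda^N\big[(N+1)E_{a_0}\lambda+\lambda\operatorname{div}_\mu E_{a_0}\big]
=\sum_a\Big[Q_a\operatorname{div}_\mu E_a+\sum_j(E_ay_j)\,\partial_{y_j}Q_a\Big]-h-\tilde h+O(|y|^{N+1}).$$
The bracket on the left is nonzero at the origin. This again contradicts Lemma C.1. □

**Lemma C.3 (Matching environments).** *Let two models have the same observed laws, and let the target sets of the first be pairwise incomparable. Work at a point where the derivatives in (R1) are nonzero.*

*(a) If $\mathcal D_e=\mathcal D'_f$, then $f=e$.*

*(b) Suppose each $\mathcal D_e$ lies in some $\mathcal D'_f$. Then $\mathcal D_e=\mathcal D'_e$ for all $e$, provided that either $|T'_e|\le|T_e|$ for all $e$, or each $\mathcal D'_f$ lies in some $\mathcal D_{e'}$.*

*Proof.* (a) We have $\mathrm d\eta_{f,1}\in\mathcal D'_f=\mathcal D_e$, so $T_f\subseteq T_e$. Incomparability gives $f=e$.

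(b) Under the first condition, use downward induction on $|T_e|$. If $\mathcal D_e\subseteq\mathcal D'_f$, then $|T_e|\le|T'_f|\le|T_f|$. If $|T_f|>|T_e|$, induction gives $\mathcal D'_f=\mathcal D_f$, so $T_e\subsetneq T_f$, which is impossible. The dimensions thus agree, and (a) applies.

Under the second condition, $\mathcal D_e\subseteq\mathcal D'_f\subseteq\mathcal D_{e'}$ forces $e'=e$, and (a) applies again. □

**Lemma C.4 (From subspaces to coordinates).** *If $\mathcal M$ has pairwise incomparable signatures and $\mathcal D_e=\mathcal D'_e$ on a dense set for each $e$, the models are aligned.*

*Proof.* By continuity, the equalities hold everywhere. Incomparability gives $\bigcap_{e\notin\sigma_j}T_e=\{j\}$. Intersecting the corresponding subspaces shows that $\bigcap_{e\notin\sigma_j}T'_e$ is a singleton $\{\pi(j)\}$, and that $\mathrm dy_{\pi(j)}$ is everywhere proportional to $\mathrm du_j$.

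Thus $\pi$ is a permutation and $y_{\pi(j)}=L_j(u_j)$. Each $L_j$ is a diffeomorphism because $q'\circ q^{-1}$ is. Finally, $\mathcal D_e=\mathcal D'_e$ gives $T'_e=\pi(T_e)$. □

*Proof of Theorem 4.1.* Index the posteriors by $a=(e,w)\in[m]\times[k]$, with $T_a=T_e$. They are diffuse by Lemma B.3. In particular, the derivatives in (R1) are almost surely nonzero at all rational points. By (D1), every $T_e$ is nonempty, so $\Gamma([d])=[m]$. By (4), every model with the same laws supplies a rival chart.

**The case $km>d$.** Conditions (D2) and (D3) give the hypothesis of Lemma C.2(a). The model is therefore almost surely rigid. Both alignment claims follow from Lemmas C.3(b) and C.4.

**The case $km=d$.** The density $\mu_e=p_{T_e}r_e$ of $V$ in environment $e$ does not depend on $\theta$. Lemma C.2(b) thus applies almost surely to each $\mu_e$.

For each $e$, also introduce an auxiliary function
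$$\zeta_e=\sum_\alpha \epsilon_{e,\alpha}\,u_{T_e}^\alpha/\alpha!,$$
where the coefficients are independent, uniform on $[-1,1]$, and independent of $\theta$. Adjoining $\zeta_e$ to the posteriors gives a diffuse family of $d+1$ functions that satisfies the hypothesis of Lemma C.2(a). By Fubini's theorem, for almost every $\theta$ we can fix the $\zeta_e$ so that its conclusion holds for all $m$ augmented families.

Let $\mathcal M'$ be a competitor as in part (a), and let $\omega$ be a sink of $\mathcal G'$. At any rational point the $d$ posterior differentials form a basis. Hence $\partial_{y_\omega}\eta_{e,w}\neq0$ on a neighborhood $O$ of that point, for some $(e,w)$. In particular, $\omega\in T'_e$.

Since $\omega$ is an untargeted sink, $r'_e$ does not depend on $y_\omega$. By (3), the log density of $\mu_e$ in the chart $y$ is a function of $y_{T'_e}$ plus a function of $y_{[d]\setminus\{\omega\}}$. On $O$, the space $\mathcal D_e$ does not lie in $\langle\mathrm dy_{[d]\setminus\{\omega\}}\rangle$, because it contains $\mathrm d\eta_{e,w}$. Lemma C.2(b) therefore places it in some $\mathcal D'_f$.

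By (D3), $|T'_f|\le|T_f|=|T_e|$, so this containment is an equality. Lemma C.3(a) and continuity give $\mathcal D_e=\mathcal D'_e$ on $O$.

It follows that $\mathrm d\zeta_e\in\mathcal D'_e$ on $O$. Thus $y|_O$ is a rival chart for the family augmented by $\zeta_e$, with the set $T'_e$ assigned to $\zeta_e$. Lemmas C.2(a) and C.3(b) give $\mathcal D_f=\mathcal D'_f$ for every $f$ at the chosen rational point. That point was arbitrary, so Lemma C.4 completes the proof. □

## D Proof of the sink characterization

**Lemma D.1 (Responses create interactions).** *For $j\ne i$ and $e\in\sigma_i$,*
$$\partial_{u_j}\partial_{u_i}\log\rho_i^e\equiv0\iff\partial_{u_j}F_i\equiv0 .$$

*Proof.* The reverse implication is immediate. Suppose the mixed derivative vanishes. Changing $u_j$ then multiplies the function $u_i\mapsto\rho_i^e(u)$ by a constant. By (6), this function always integrates to one, so the constant is one. Thus $\rho_i^e$ does not depend on $u_j$. By (6), neither does $G_i^e(F_i)$, and $G_i^e$ is injective. □

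*Proof of Theorem 4.2.* If $j$ is a sink of $\mathcal G[R]$, the only factor of $r_e^R$ that can depend on $u_j$ is $\rho_j^e$. By Lemma D.1, $I^R_{j\ell}$ equals $\sigma_j$ when $F_j$ depends on $u_\ell$, and is empty otherwise. Hence $j$ passes.

Suppose $j$ is not a sink, and fix a topological order. Let $c$ be the first child of $j$ in $R$. No other parent of $c$ descends from $j$, since ancestor closure would then put an earlier child of $j$ in $R$. Therefore
$$\partial_{u_j}F_c=(\partial_{z_j}f_c)\,\partial_{u_j}F_j\not\equiv0 .$$
Here we use that $(F_{\mathrm{pa}(c)}(u),u_c)$ takes every possible value.

Let $\ell$ be the last node of $R$ for which $F_\ell$ depends on $u_j$. Then $\ell\ne j$. Any other factor depending on $u_j$ belongs to a node before $\ell$, and so does not depend on $u_\ell$. Only $\rho_\ell^e$ can contribute to $\partial_{u_j}\partial_{u_\ell}\log r_e^R$. Lemma D.1 gives $I^R_{j\ell}=\sigma_\ell$, which is neither empty nor $\sigma_j$. Hence $j$ fails. □

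## E Full causal identification from the observed laws

**Lemma E.1 (Alignment suffices).** *Aligned models with the same observed laws and distinct nonempty signatures are causally equivalent.*

*Proof.* Relabel and reparametrize $\mathcal M'$ so that $q'=q$ and $S'_e=S_e$. When a noise reparametrization is decreasing, also negate the corresponding endogenous variable, so that its mechanism remains increasing. Both $r_e$ and $r'_e$ are now the continuous conditional density of $V_{S_e}$ given $V_{T_e}$. They are therefore equal.

Suppose $R$ is ancestor closed in both graphs and $r_e^R=r_e'^{R}$ for all $e$. This holds for $R=[d]$. By Theorem 4.2, the induced graphs have the same sinks. Choose one, say $j$.

By (6), integration over $u_j$ gives $r_e^{R\setminus\{j\}}=r_e'^{\,R\setminus\{j\}}$. Division gives $\rho_j^e=\rho_j'^{\,e}$ for $e\in\sigma_j$, and (6) then gives
$$G_j^e\circ F_j=G_j'^{\,e}\circ F'_j .$$
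Thus $F'_j=M_j\circ F_j$ for a scalar diffeomorphism $M_j$. The set $R\setminus\{j\}$ is ancestor closed in both graphs, so induction covers every node.

Finally, $\Phi=F^{-1}$ satisfies $f_i(z_{\mathrm{pa}(i)},\Phi_i(z))=z_i$. For $j\ne i$,
$$\partial_{z_j}\Phi_i=-\partial_{z_j}f_i/\partial_{u_i}f_i ,$$
which is nonzero somewhere exactly when $j\to i$. Componentwise diffeomorphisms preserve this zero pattern, so the graphs agree. This also proves that Algorithm 1 is correct. □

*Proof of Theorem 4.3.* Pairwise incomparable signatures are distinct and nonempty. Combine Theorem 4.1 with Lemma E.1. □

*Proof of Proposition 4.5.* Spanning and (4) give $\mathcal D_e\subseteq\mathcal D'_e$ on a dense set. Equal target counts and continuity give equality everywhere. In a control arm, equality is automatic. Part (a) follows from Lemmas C.4 and E.1.

For (b), the dimension of $\bigcap_{e\in A}\mathcal D_e$ counts the signatures disjoint from $A$. By inclusion–exclusion, the two models have the same signatures. Relabel so that they match. Then
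$$\mathrm dy_j\in\bigcap_{e\notin\sigma_j}\mathcal D_e=\operatorname{span}\{\mathrm du_i:\sigma_i\subseteq\sigma_j\}.$$
In an order extending signature inclusion, $u\mapsto y$ is triangular, and each diagonal derivative has constant sign.

Suppose $y_i$ depends only on $u_i$ for all $i<j$. In the control arm, both $U_j$ and $y_j(U)$ are independent of $U_{<j}$. Let $A_j$ and $A'_j$ be their CDFs. Conditioning on $U_{<j}$ shows that $A'_j(y_j)$ equals $A_j(u_j)$ or $1-A_j(u_j)$, according to the sign of the diagonal derivative. Hence $y_j$ depends only on $u_j$. Induction gives alignment, and Lemma E.1 applies.

For the last assertion, apply Lemma B.3 to one environment. At every rational point, the $k\times|T_e|$ posterior Jacobian almost surely has full rank. □

## F Sharp intervention bounds

**Lemma F.1 (Invisible flows).** *Let $\mu$ be a smooth positive density on $\mathbb R^d$, and let $(\phi_a)$ be finitely many smooth functions. Suppose there is a nonzero, smooth, closed, compactly supported $(d-1)$-form $\beta$ with $\mathrm d\phi_a\wedge\beta=0$ for all $a$. Then some diffeomorphism preserves $\mu$ and every $\phi_a$, and is not componentwise up to permutation. Such a form exists if the $\mathrm d\phi_a$ have rank at most $d-2$ everywhere.*

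*Proof.* Define $\xi$ by $\iota_\xi(\mu\,\mathrm du)=\beta$. Closedness gives $\operatorname{div}_\mu\xi=0$, and the wedge condition gives $\xi\phi_a=0$. The flow of $\xi$ therefore preserves $\mu$ and each $\phi_a$. For small nonzero time it differs from the identity, but equals the identity outside a compact set. Since $d\ge2$, it cannot be componentwise up to permutation.

For the last claim, work near a point of maximal rank. The constant rank theorem gives coordinates in which all $\phi_a$ depend only on $y_3,\dots,y_d$. Take $\beta=\mathrm d\chi\wedge\mathrm dy_3\wedge\dots\wedge\mathrm dy_d$ for a nonzero bump function $\chi$. □

**Proposition F.2 (Collisions).** *Suppose that (a) two signatures are comparable, or (b) $km<d$. There are a model with this design and an admissible sequence such that, for every $\theta$, an inequivalent model has the same design and observed laws.*

*Proof.* Use the empty graph, $Z=U\sim\mathsf N(0,I)$, the identity decoder and standard normal replacements. Write $\gamma$ for the Gaussian density.

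**(a)** Let $\sigma_i\subseteq\sigma_j$ with $i\neq j$, and start from $p(u,w)=\gamma(u)/K$. In the competitor, set
$$U'_j=U_j-U_i,\qquad Z_j=Z_i+U'_j,$$
and leave everything else unchanged. Its population is a linear image of the positive Schwartz density $p^\theta$, so it has smooth positive marginals. Whenever $j$ is untargeted, so is $i$, and then $Z_j=U_j$. The observed laws coincide, but the competitor has the edge $i\to j$.

**(b)** By (a), we may assume incomparable signatures. In every environment, $X$ has density $\gamma$. It suffices to apply Lemma F.1 to $\gamma$ and the posteriors, and to use the resulting diffeomorphism as the competing decoder.

Join each index $a=(e,w)\in[m]\times[k]$ to the nodes of $T_e$. If this bipartite graph has no matching of size $d-1$, every Jacobian minor of that size vanishes. If two target sets coincide, there are at most $d-2$ distinct posteriors. In both cases Lemma F.1 applies for every $\theta$.

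Otherwise $km=d-1$, the target sets are distinct, and a matching $a\mapsto j(a)$ misses exactly one node $j_0$. Incomparability gives $\sigma_{j_0}\ne[m]$, so $j_0\in T_{a_0}$ for some $a_0$. Define
$$\phi_{a_0}=u_{j_0}^2+u_{j(a_0)}^2-1,\qquad\phi_a=u_{j(a)}\quad(a\ne a_0).$$
The set $\Omega=\{|\phi|_\infty\le1/2\}$ is compact in $(-2,2)^d$, and $\phi$ has rank $d-1$ on it.

For $w\in[k]$, Lemma B.2 gives $h^w\in C_c^\infty$ whose $T_e$-marginal is $\gamma_{T_e}\phi_{(e,w)}$ on $[-2,2]^{T_e}$. Set $p(\cdot,w)=\gamma/K+\varepsilon h^w$ and give the remaining mass to label $0$. For small $\varepsilon>0$ this is a population, and $\eta_a=1/K+\varepsilon\phi_a$ on the box.

Choose the admissible sequence so small that, for every $\theta$, the map $\tilde\phi=(\eta-1/K)/\varepsilon$ has rank $d-1$ on $\Omega$ and is within $1/8$ of $\phi$ there. Let $\chi$ be smooth, equal to one on $[-\frac18,\frac18]^{d-1}$, and supported in $[-\frac14,\frac14]^{d-1}$. On $\Omega$, put
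$$\beta=\chi(\tilde\phi)\bigwedge_a\mathrm d\tilde\phi_a .$$
This form is closed and is nonzero on the circle $\{\phi=0\}$. It is supported in $\{|\phi|_\infty\le3/8\}$, so it extends smoothly by zero. It satisfies $\mathrm d\eta_a\wedge\beta=0$, and Lemma F.1 applies. □

**Lemma F.3 (Optimal designs).** *If $m<d\le\min\{\binom m{\lfloor m/2\rfloor},km\}$, there is a $K$-expanding design with $m$ environments.*

*Proof.* The hypothesis forces $m\ge4$. Put $t=\lfloor m/2\rfloor$. We construct distinct $t$-subsets $\tau_1,\dots,\tau_d$ of $\mathbb Z_m$ such that:

1. the hypergraph they form is connected;
2. for any $e\ne f$, some member contains $e$ but not $f$;
3. vertex degrees differ by at most one.

For $m=4$, we have $d\in\{5,6\}$, and any $d$ two-element subsets work.

For $m\ge5$, start with the translates of $B=\{0,\dots,t-2,t\}$. There are $m$ distinct translates, and none is a cyclic interval. Indeed, for $t\ge3$ the set $B$ consists of one run of length at least two and one isolated point, while for $m=5$ it is $\{0,2\}$. These translates satisfy property 1. They also satisfy property 2, because the sets $e-B$ are distinct and have equal size.

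Add whole translation orbits other than the orbit of intervals. Stop when the next orbit would take the total above $d$, or when none remains. The degrees are still equal, and the number $n$ of missing sets is at most $m$. If $n>0$, add the distinct intervals
$$\{0,\dots,t-1\}+\lfloor im/n\rfloor,\qquad0\le i<n.$$
Each vertex lies in $\lfloor tn/m\rfloor$ or $\lceil tn/m\rceil$ of them. This proves property 3.

Set $T_e=\{j:e\in\tau_j\}$. The signatures are distinct and have equal size. Together with property 2, this gives (D1). Property 3 gives $|T_e|\le\lceil td/m\rceil\le tk$, and all these sizes are equal when $d=km$. Thus (D3) holds.

For (D2), let $J$ be nonempty and proper, so that $\Gamma(J)=\bigcup_{j\in J}\tau_j$. If this union is all of $\mathbb Z_m$, then $k|\Gamma(J)|\ge d>|J|$. Otherwise connectivity gives a set $\tau_i$ with $i\notin J$ that meets $\Gamma(J)$. Counting incidences yields
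$$t|J|<\sum_{e\in\Gamma(J)}|T_e|\le tk\,|\Gamma(J)|.\qquad\square$$

*Proof of Theorem 4.4.* **Sufficiency.** Let $m$ be the right side of (5). Then $m\le d$. If $m=d$, take $T_e=\{e\}$ and apply Proposition 4.5(a), whose spanning condition holds generically because $k\ge1$. If $m<d$, apply Lemma F.3 and Theorem 4.3.

**Necessity.** By Proposition F.2, an identifying design has $km\ge d$ and pairwise incomparable signatures. A family of pairwise incomparable subsets of $[m]$ has at most $\binom m{\lfloor m/2\rfloor}$ members (Sperner, 1928). This gives both lower bounds in (5).

**The case $mK<d$.** Take any model and consider the $mK$ positive densities of $Z^{(e)}$ given $W=w$. Choose one as $\mu$. The others give at most $d-2$ ratios to $\mu$. Lemma F.1 supplies a diffeomorphism $H$ that preserves all these densities and is not componentwise up to permutation. Replacing $g$ by $g\circ H$ gives an inequivalent model with the same design and observed laws. □
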